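\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}

\title{The Path of One Degenerate Eigenvalue Determines\\ a Graphon with Simple Spectrum}
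\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A graphon-based random graph can be grown one vertex at a time. We ask what is learned by following a single adjacency eigenvalue along one realization, when its values are known only approximately. A simple nonzero eigenvalue of the graphon is degenerate if its normalized eigenfunction has modulus one. The limit law of the matching adjacency eigenvalue is then known to involve only the spectrum and the edge density. We show that its path contains much more. If all nonzero eigenvalues of the graphon are simple, the path of any degenerate one, recorded with arbitrary errors $o(n^{-1/2})$, almost surely determines the graphon up to weak isomorphism. The same holds for the largest eigenvalue of every connected stochastic block model, and of every infinite-rank geometric graphon on a sphere of dimension at least two.

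The exponent $1/2$ is sharp. For finite-rank graphons with equal spectra and edge densities, the paths of a common degenerate eigenvalue can be coupled to within $o(n^{-1/2+\varepsilon})$. Simple spectrum without degeneracy is not enough. After an arbitrarily mild degree correction with a sufficiently regular density, the path of a formerly degenerate eigenvalue can be coupled to a random walk to within $o(n^{-1+\varepsilon})$, with probability arbitrarily close to one. The step law retains nothing of the original graphon except that eigenvalue. The proofs use an expansion of eigenvalue increments, quadratic covariations of a scaling limit, and strong approximation.
\end{abstract}

\section{Introduction}

The large eigenvalues of a dense random graph estimate those of the underlying graphon, and their fluctuations are well understood. Gaussian limits go back to \citet{fk} for homogeneous graphs and to \citet{kg} for kernel matrices. For the largest eigenvalue of a Lipschitz graphon, \citet{ch} found a dichotomy between Gaussian fluctuations of order $\sqrt n$ and chi-square-type fluctuations of order one. \citet{aal} extended it to all simple nonzero eigenvalues of measurable graphons, and showed that the second, degenerate, case occurs exactly when the eigenfunction $\phi$ satisfies $\phi^2=1$. These limits say little about the graphon. In the degenerate case they involve only the spectrum and the edge density, and non-isomorphic graphons can share both; see \citet{hils} and \citet{bkn} on cospectral graphons.

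This paper asks what the \emph{path} of one eigenvalue reveals as vertices are added, and how accurately the path must be known. We allow a single realization and adversarial errors. For a degenerate eigenvalue of a finite-rank graphon with simple nonzero spectrum, the answer changes abruptly at precision $n^{-1/2}$. With errors $o(n^{-\beta})$, $0\le\beta<1/2$, the path reveals the spectrum and the edge density, and nothing else about the graphon. With errors $o(n^{-1/2})$ it reveals the whole graphon. The recovery statement needs neither finite rank nor smoothness, and it permits $\{0,1\}$-valued graphons. It also covers the largest eigenvalue of connected block models and of random geometric graphs on spheres of dimension at least two, where other eigenvalues may be repeated.

The closest inverse question we know is Vershik's, which asks whether the full spectra of the nested minors of a random distance matrix determine the metric measure space \citep[Section 1.1.4]{vvz}. For finite graphs, \citet{xiang} shows that $G(n,1/2)$ is determined with high probability by its spectrum together with that of its complement. Both concern exact knowledge of all eigenvalues, whereas we keep one rounded number per vertex. Our observation model is that of R\'enyi's stochastic geyser problem. There a light-tailed step law is recovered from one random-walk path with errors $o(\log n)$ \citep{bartfai}, and strong approximation shows that this is sharp \citep{kmt}. Here the unknown is a function of two variables. We know of no earlier result that recovers a graphon from one path of one eigenvalue.

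The mechanism makes the eigenvalues that fluctuate least especially informative. A new vertex at position $x$ moves the eigenvalue by $\lambda\phi(x)^2$ plus a term of order $n^{-1/2}$. That term samples, at $x$, a random field created by the earlier vertices. If $\phi^2=1$, the first term is constant and the field is exposed. If $\phi^2$ has a smooth distribution, the first term can hide the field entirely, and we prove that this happens in degree-corrected models.

The recovery proof has three parts. We first expand the increments of the eigenvalue. We then average over widely separated scales, as in the almost sure central limit theorem \citep{bros}, to obtain the law of the evolving histogram of the field. The limit is identified by the finite-mode truncation used in \citet{aal}. Finally, quadratic covariations recover the kernel from this histogram, although the histogram carries no labels. Differentiating by covariation is a standard device \citep{be}. A related reconstruction problem for scalar functions of Gaussian processes is studied by \citet{assaad}.

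Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} states the results. Examples follow in Section~\ref{sec:examples} and limitations in Section~\ref{sec:discussion}. The recovery theorem is proved in Section~\ref{sec:tech}. The appendices contain the expansions, the scaling limit and the couplings.

\section{Preliminaries}\label{sec:prelim}

Let $W:[0,1]^2\to[0,1]$ be symmetric and Borel, with integral operator $T_W$. In examples we use other standard atomless probability spaces in place of $[0,1]$. Take independent uniform variables $U_i$ and $V_{ij}=V_{ji}$, and put
\[
A_{ij}=\mathbf 1\{V_{ij}\le W(U_i,U_j)\},\qquad E_{ij}=A_{ij}-W(U_i,U_j)\qquad(i\ne j),
\]
with $A_{ii}=0$. The matrices $\mathbf A_n=(A_{ij})_{i,j\le n}$ describe one growing graph. Two graphons are \emph{weakly isomorphic} if they give this graph the same law. In particular, this holds for two pullbacks of one kernel under measure-preserving maps \citep{lovasz}.

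A \emph{mode} is a pair $(W,\lambda)$, where $\lambda\ne0$ is a simple eigenvalue of $T_W$. Its normalized real eigenfunction $\phi$ is bounded. Write
\[
\phi_i=\phi(U_i),\qquad a(x)=\lambda\phi(x)^2 .
\]
The mode is \emph{degenerate} if $\phi^2=1$ almost everywhere. If $\lambda>0$ is the $r$th largest eigenvalue of $T_W$, counting multiplicity, let $\Lambda_n$ be the $r$th largest eigenvalue of $\mathbf A_n$. If $\lambda<0$, count from the bottom. Set $\Lambda_n=0$ for $n<r$.

A \emph{record of precision} $\varepsilon_n$ is any real sequence $y$ with $y_n-\Lambda_n=o(\varepsilon_n)$. The errors may depend on the whole graph. A feature of modes is \emph{recoverable at precision} $\varepsilon_n$ on a class if there is one map $\Phi$ on real sequences with the following property: for each mode in the class, almost surely, $\Phi(y)$ equals that feature for every such record $y$.

Put $W_0=W-\lambda\phi\otimes\phi$, with operator $T_0$, and let $C=\lambda T_0(\lambda-T_0)^{-1}$. This operator annihilates $\phi$ and turns every other eigenvalue $\lambda_k$ of $T_W$ into
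\begin{equation}\label{eq:ck}
c_k=\frac{\lambda\lambda_k}{\lambda-\lambda_k},\qquad\text{so that}\qquad T_0=\lambda C(\lambda+C)^{-1}.
\end{equation}
It has the bounded symmetric kernel $C(x,y)=W_0(x,y)+\ip{W_0(x,\cdot)}{(\lambda-T_0)^{-1}W_0(y,\cdot)}$, and
\begin{equation}\label{eq:G}
G(x,y):=\int W_0(x,z)C(z,y)\,dz=\lambda\bigl(C(x,y)-W_0(x,y)\bigr).
\end{equation}
Define
\[
\begin{gathered}
H(x,y)=\phi(x)C(x,y)\phi(y),\qquad X_{ij}=H(U_i,U_j)+\phi_i\phi_jE_{ij},\\
v(x)=\phi(x)^2\int\phi(y)^2W(x,y)(1-W(x,y))\,dy,\qquad \bar s=\int v .
\end{gathered}
\]
Note that $\int H(x,y)\,dy=0$. Let $\Sigma$ be the set of nonzero eigenvalues of the operator $H$. For $h\in\Sigma$, let $\cE_h$ be the eigenspace, $d_h$ its dimension and $\Pi_h$ the orthogonal projection onto it. Each $\cE_h$ consists of bounded functions. Eigenfunctions are always chosen to satisfy their eigenrelation at every point.

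We write $\cO(b_n)$ for a random variable whose $L^p$ norm is $O(b_n)$ for every finite $p$, uniformly in any vertex indices. These bounds multiply by H\"older's inequality. By Borel--Cantelli, an $\cO(b_n)$ sequence is almost surely $o(n^\varepsilon b_n)$ for every $\varepsilon>0$.

\section{Main Results}\label{sec:main}

Recovery rests on two conditions. The first is a relaxation of degeneracy. The second asks that one random eigenfunction from each eigenspace distinguish latent positions as well as all the eigenfunctions do.

\begin{assumption}\label{ass}
The mode $(W,\lambda)$ satisfies the following.
\begin{enumerate}
\item (\textbf{Finitely many levels}) Outside a null set, $\phi^2$ takes finitely many values, all positive.
\item (\textbf{Separation}) Let $g^h$, $h\in\Sigma$, be independent standard Gaussian vectors in the spaces $\cE_h$. Almost surely, every function in every $\cE_h$ agrees almost everywhere with a Borel function of
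\[
\Xi(x)=\bigl(a(x),(g^h(x))_{h\in\Sigma}\bigr).
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:simple}
Every degenerate mode of a graphon with simple nonzero spectrum satisfies Assumption~\ref{ass}. Indeed, multiplication by $\phi$ is then unitary, so \eqref{eq:ck} gives $d_h=1$, and $g^h$ spans $\cE_h$. Section~\ref{sec:examples} verifies the assumption for block models and for geometric graphons on spheres.
\end{remark}

\begin{theorem}[Recovery from one eigenvalue]\label{thm:main}
On the class of modes satisfying Assumption~\ref{ass}, the weak isomorphism class of $W$ is recoverable at precision $n^{-1/2}$.

Moreover, let $(W,\lambda)$ satisfy the assumption and let $(W',\lambda')$ be any mode. If some coupling gives $\Lambda_n-\Lambda_n'=o(n^{-1/2})$ with positive probability, then $W'$ is weakly isomorphic to $W$.
\end{theorem}

\begin{theorem}[Coarser records]\label{thm:coarse}
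\leavevmode
\begin{enumerate}
\item On the class of all degenerate modes, the following are recoverable at precision $1$: the eigenvalue $\lambda$, the nonzero spectrum of $T_W$ with multiplicities, and the edge density $\iint W$.
\item If two degenerate modes of finite-rank graphons agree in these data, they can be coupled so that, almost surely, $\Lambda_n-\Lambda_n'=o(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:pairs} gives non-isomorphic graphons to which both theorems apply. Hence the exponent in Theorem~\ref{thm:main} is optimal.

\subsection{Proof strategy}

All our results start from the following expansions, proved in Appendix~\ref{app:A}.

\begin{theorem}[Levels and increments]\label{thm:exp}
For every mode,
\begin{align}
\Lambda_n&=\sum_{i\le n}a(U_i)+\frac1n\sum_{\substack{i,j\le n\\ i\ne j}}X_{ij}+\kappa+\cO(n^{-1/2}),\label{eq:level}\\
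\Lambda_{n+1}-\Lambda_n&=a(U_{n+1})+\frac2n\sum_{i\le n}X_{n+1,i}+\cO(n^{-1}),\label{eq:incr}
\end{align}
where $\kappa=-\lambda\int\phi^4+\lambda^{-1}\iint\phi(x)^2\,[W_0C+W(1-W)](x,y)\,dx\,dy$, with pointwise products of kernels.
\end{theorem}

For a degenerate mode, summing over the other eigenvalues,
\begin{equation}\label{eq:kappa}
\kappa=-\lambda+\sum_k\frac{\lambda_k^2}{\lambda-\lambda_k}+\frac{\bar s}{\lambda},
\end{equation}
which matches the centering and edge shift of \citet{aal}. Thus \eqref{eq:level} is a quantitative form of the expansion behind that paper. The increment formula cannot be obtained by differencing \eqref{eq:level}, whose remainder is as large as the term we need.

By \eqref{eq:incr}, $\sqrt n$ consecutive increments near time $nt$ give noisy samples of the field $x\mapsto n^{-1/2}\sum_{i\le nt}H(x,U_i)$ at unknown positions. As $t$ varies, the limiting field is driven by one Brownian motion in each $\cE_h$. By \eqref{eq:level}, the level of the eigenvalue gives a quadratic form in the same Brownian motions. Covariation with this form splits the histogram into the contributions of the eigenspaces. Covariations between the resulting pieces are matrix elements of $H$. The sign of $\phi$ is never observed, and is not needed because $W\ge0$.

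\subsection{Implications for degree-corrected models}

Let $(P,\mu)$ be a degenerate mode with eigenfunction $\chi$. Give each vertex an independent weight $\theta$, in the manner of \citet{kn}, and set
\begin{equation}\label{eq:dc}
W\bigl((\theta,x),(\theta',x')\bigr)=\theta\theta'P(x,x').
\end{equation}
With $m=\E\theta^2$, the nonzero spectrum of $W$ is $m$ times that of $P$. So $(W,m\mu)$ is a mode, with $\phi=\theta\chi/\sqrt m$ and $a=\mu\theta^2$.

\begin{theorem}[Degree correction hides the graphon]\label{thm:deaf}
Suppose that $\theta$ has a density $p_\theta\in C^2(\mathbb R)$ supported on $[\theta_-,\theta_+]\subset(0,1)$, and that $\int_{\theta_-}^{\theta_+}p_\theta^{-c}<\infty$ for some $c>0$. For every degenerate mode $(P,\mu)$ and every $\delta>0$, the path of the mode $(W,m\mu)$ in \eqref{eq:dc} can be coupled with independent copies $\xi_1,\xi_2,\dots$ of $\mu\theta^2$ so that
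\[
\Prob\Bigl(\Lambda_n=\xi_1+\dots+\xi_n+o(n^{-1+\varepsilon})\ \text{ for every }\varepsilon>0\Bigr)\ge1-\delta .
\]
\end{theorem}

A $\mathrm{Beta}(4,4)$ density rescaled to any compact subinterval of $(0,1)$ is admissible, so the weights may be arbitrarily close to $1$. The law of the walk depends on $P$ only through $\mu$. Even the order-one terms in \eqref{eq:level} are absorbed by the coupling.

\section{Examples}\label{sec:examples}

\subsection{Stochastic block models}

Suppose that $W$ is a step function with finitely many blocks and that $\phi$ vanishes on no block. Then Assumption~\ref{ass}(1) holds, and all functions in $\cE_h$ are constant on blocks. If one of them distinguishes two blocks, then so does $g^h$ almost surely. This proves separation. When the block matrix is nonzero and irreducible, the largest eigenvalue is simple and has a positive eigenfunction. Thus the path of the spectral radius determines every connected block model, including its block sizes and connection probabilities once identical blocks are merged.

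\subsection{Cospectral models and the critical exponent}\label{sec:pairs}

For $\pi\in[1/3,1/2]$, let $\psi_\pi$ equal $\sqrt{(1-\pi)/\pi}$ on $[0,\pi]$ and $-\sqrt{\pi/(1-\pi)}$ elsewhere. The two-block graphons
\[
W_\pi=\tfrac12+\tfrac14\,\psi_\pi\otimes\psi_\pi
\]
have constant degree $1/2$ and nonzero spectrum $\{1/2,1/4\}$. Their maxima differ, so no two are weakly isomorphic. The spectral radius reveals $\pi$ at precision $n^{-1/2}$. At precision $n^{-1/2+\varepsilon}$ it distinguishes no two values of $\pi$.

For non-leading modes, take independent Rademacher functions $\chi_1,\chi_2,\chi_3$ and consider
\[
\tfrac12+\tfrac14\chi_1\otimes\chi_1+\tfrac18\chi_2\otimes\chi_2+\tfrac1{16}\chi\otimes\chi,\qquad \chi=\chi_3\ \text{ or }\ \chi=\chi_1\chi_2 .
\]
These two graphons take eight and four values respectively. They have the same spectrum and edge density, and all four modes are degenerate. Each mode distinguishes them at precision $n^{-1/2}$ and fails to do so at precision $n^{-1/2+\varepsilon}$.

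\subsection{Geometric graphons on spheres}

Let $W(x,y)=f(\ip xy)$ on $S^{d-1}$ with uniform measure, where $d\ge3$ and $W$ has infinite rank. The usual random geometric graph, with $f=\mathbf 1_{[t,1]}$ and $|t|<1$, is an example. By the Funk--Hecke formula, the eigenvalue on harmonics of degree $\ell$ is $\E[(fL_\ell)(\ip{U_1}{U_2})]$. Here $L_\ell$ is the Gegenbauer polynomial with $L_\ell(1)=1$, and $|L_\ell|<1$ on $(-1,1)$ for $\ell\ge1$. So the largest eigenvalue is simple and degenerate. For this mode $\Sigma$ is infinite, and each $\cE_h$ is a sum of full spaces of harmonics of positive degree.

If $x\ne\pm y$, the functional $g\mapsto g(x)-g(y)$ is nonzero on each $\cE_h$, as the choice $g=L_\ell(\ip x\cdot)$ shows. Select $2d-1$ eigenspaces, of total dimension $D$. The tuples $(x,y,(g^h))$ with $x\ne\pm y$ and $g^h(x)=g^h(y)$ for all selected $h$ form a manifold of dimension $2(d-1)+D-(2d-1)=D-1$. Its projection to $\mathbb R^D$ is null. Hence $\Xi$ almost surely determines $x$ up to sign. If all functions in the $\cE_h$ are even, this gives separation. Otherwise some $g^h$ satisfies $g^h(x)\ne g^h(-x)$ almost everywhere, and $\Xi$ is injective off a null set. In both cases we use that an injective Borel map has a Borel inverse on its image. Theorem~\ref{thm:main} therefore applies.

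\subsection{Communities hidden by degree correction}

Let $P\equiv1/2$, and let $P'$ have two equal blocks, with probability $4/5$ within blocks and $1/5$ between them. Both have the degenerate leading eigenvalue $\mu=1/2$, and its path distinguishes them already at precision $1$. Apply the same admissible degree correction to both. Coupling both paths to one random walk shows that the spectral radius no longer distinguishes them, even at precision $n^{-1+\varepsilon}$. The corrected graphons have simple nonzero spectrum, and separation holds because $H$ has rank at most one. So Assumption~\ref{ass}(1) cannot be omitted.

\section{Discussion}\label{sec:discussion}

Degeneracy was introduced to decide the scale and shape of an eigenvalue's limit law. The results above show that it also affects how much the eigenvalue reveals. A degenerate path always encodes the rest of the spectrum. Under separation, and with enough digits, it encodes the eigenfunctions as well. A small smooth variation in $\phi^2$ can remove both kinds of information at every precision $n^{-\beta}$ with $\beta<1$.

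Several questions are left open. We do not know whether separation can be dropped for degenerate modes. Without it, the proof yields the law of a random conditional expectation of $H$. The coupling in Theorem~\ref{thm:coarse}(2) is proved only in finite rank, and we have not located the threshold up to logarithmic factors. Theorem~\ref{thm:deaf} says nothing about exact eigenvalues, whose arithmetic may carry more information. Finally, recovery uses the infinite path. We give no finite-sample rate, and we make no claim about the spectrum of a single finite graph.

\section{Proof of the main theorem}\label{sec:tech}

We extract the law of a scaling limit from a record, and then show that this law determines $W$.

Let $(g^h_t)_{t\ge0}$ be independent standard Brownian motions in the spaces $\cE_h$. Put
\[
R_t^h=\norm{g_t^h}_2^2,\qquad g_t(x)=\sum_{h\in\Sigma}h\,g^h_t(x).
\]
For each $x$, this sum and all its subsums are Brownian motions with variance parameter at most $\norm H_\infty^2$, by Bessel's inequality. Let $N$ be an independent continuous centered Gaussian process with independent increments and $\Var N_t=2\bar s t^2$. Under Assumption~\ref{ass}(1), for each value $b$ of $a$ and each integer $k\ge0$, define
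\begin{equation}\label{eq:limit}
Q_t=\sum_{h\in\Sigma}h(R^h_t-d_ht)+N_t,\qquad
M^{b,k}_t=\int_{\{a=b\}}\E_Z\bigl(g_t(x)+\sqrt{t\,v(x)}\,Z\bigr)^k\,dx .
\end{equation}
Here $\E_Z$ integrates only an auxiliary standard normal variable $Z$. Since $\sum_hd_hh^2=\norm H_2^2<\infty$, the process $Q$ is a continuous square-integrable martingale.

We also need the structure of $M^{b,k}$. Fix a finite set $J\subset\Sigma$ and write $\tilde g_t=\sum_{h\notin J}hg^h_t$. Then $M^{b,k}_t$ is a polynomial of degree at most $k$ in the coordinates of $(g^h_t)_{h\in J}$. Its coefficients are sums of terms $t^j\int f(x)\tilde g_t(x)^l\,dx$ with $f$ bounded. Expand $\tilde g_t(x)^l$ in space-time Hermite martingales. Their maxima on bounded time intervals are bounded in $L^2$ uniformly in $x$, so their integrals against bounded functions are continuous martingales. Thus the coefficients are continuous semimartingales independent of $(g^h)_{h\in J}$.

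\subsection{From one record to the limit law}

\begin{lemma}\label{lem:read}
On the class of all modes, the law of $a(U_1)$ is recoverable at precision $1$, and hence so is its mean $\lambda$. On the class satisfying Assumption~\ref{ass}(1), the law of $Q$ is recoverable at precision $1$, and the joint law of $Q$ and all $M^{b,k}$ is recoverable at precision $n^{-1/2}$.
\end{lemma}

\begin{proof}
The null sets discarded below do not depend on the record $y$. Put $y_0=0$ and $\nabla y_l=y_l-y_{l-1}$. By \eqref{eq:incr} and Lemma~\ref{lem:moment}, $\nabla y_l=a(U_l)+o(1)$. The empirical distribution of the increments therefore converges to the law of $a(U_1)$.

Now suppose this law has finite support. Round $\nabla y_l$ to a nearest point $\hat a_l$ of the support. Then $\hat a_l=a(U_l)$ for all large $l$, so \eqref{eq:level} gives
\begin{equation}\label{eq:z}
z_n:=y_n-\sum_{l\le n}\hat a_l=\frac1n\sum_{\substack{i,j\le n\\ i\ne j}}X_{ij}+z_*+o(1)
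\end{equation}
for a number $z_*$ that may depend on the graph and the record.

Let $n$ run through $n_m=2^{4^m}$, and let $t$ be a positive dyadic rational. For large $m$, both $nt$ and $\sqrt n$ are integers. For $l$ in the window $nt<l\le nt+\sqrt n$, set $\Gamma_l=n^{-1/2}\sum_{\sqrt n<i\le nt}X_{li}$. With $l$ summed over this window, define
\begin{equation}\label{eq:tilde}
\tilde Q_n(t)=\frac1n\sum_{\substack{\sqrt n<i,j\le nt\\ i\ne j}}X_{ij},\qquad
\tilde M_n^{b,k}(t)=\frac1{\sqrt n}\sum_l\mathbf 1\{a(U_l)=b\}\,\Gamma_l^k .
\end{equation}
Fix finitely many choices of $(t,b,k)$, and let $\tilde{\mathbf Y}_m$ be the vector of these statistics at $n=n_m$. Its entries are $\cO(1)$ by Lemma~\ref{lem:moment}. Since $\sqrt{n_{m+1}}=n_m^2$, the vectors $\tilde{\mathbf Y}_m$ eventually involve disjoint sets of vertices, and so are independent. By Lemma~\ref{lem:limit} they converge in law to the corresponding vector $\mathbf Y$ from \eqref{eq:limit}. The strong law for independent bounded variables gives, almost surely and for all rational vectors $u$,
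\begin{equation}\label{eq:cesaro}
\frac1K\sum_{m\le K}e^{\mathrm i\,u\cdot\tilde{\mathbf Y}_m}\longrightarrow\E e^{\mathrm i\,u\cdot\mathbf Y}.
\end{equation}

It remains to compute these limits from $y$. The variables $X_{ij}$, $i<j$, are centered and uncorrelated. The terms with an index at most $\sqrt n$, which were omitted from $\tilde Q_n(t)$, therefore contribute variance $O(n^{-1/2})$. This is summable along $n_m$, so \eqref{eq:z} yields
\[
t(z_{nt}-z_*)=\tilde Q_n(t)+o(1).
\]
The $\tilde Q_{n_m}(1)$ are centered, eventually independent, and bounded in $L^2$. Hence $z_*$ is the Ces\`aro limit of $z_{n_m}$, and is determined by $y$. This proves the assertion about $Q$.

If $y$ has precision $n^{-1/2}$, then \eqref{eq:incr} gives, uniformly in the window,
\[
\tfrac12t\sqrt n\,(\nabla y_l-\hat a_l)=\frac{t\sqrt n}{l-1}\sum_{i<l}X_{li}+o(1)=\Gamma_l+o(1).
\]
In the last step, changing the prefactor costs $\cO(n^{-1/2})$, and dropping at most $2\sqrt n$ summands costs $\cO(n^{-1/4})$. In \eqref{eq:tilde}, replace $\Gamma_l$ by the left side and $a(U_l)$ by $\hat a_l$. This changes $\tilde M^{b,k}_n(t)$ by at most
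\[
o(1)\cdot n^{-1/2}\sum_l(1+|\Gamma_l|)^k .
\]
The second factors are eventually independent along $n_m$ and bounded in $L^2$, so their Ces\`aro averages are almost surely bounded. Thus \eqref{eq:cesaro} remains true for the statistics computed from $y$. These limits determine the finite-dimensional laws at dyadic times. The processes are continuous, so their joint law is determined.
\end{proof}

\subsection{From the limit law to the graphon}

\begin{lemma}\label{lem:identify}
Let $(W,\lambda)$ satisfy Assumption~\ref{ass}. If another mode $(W',\lambda')$ has the same law of $a(U_1)$ and the same joint law of $Q$ and all $M^{b,k}$, then $W'$ is weakly isomorphic to $W$.
\end{lemma}

\begin{proof}
Clearly $\lambda'=\lambda$. By the gluing lemma, realize the two Brownian constructions on one probability space so that their processes $Q$ and $M^{b,k}$ coincide. Call a quantity \emph{common} if it is almost surely the same in both constructions. Quadratic covariations $[F,F']$ are limits in probability of sums of products of increments. So the covariation of two common continuous semimartingales is common, and so is its time derivative when that is continuous.

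\textbf{Step 1: The radial processes.}
Put $S^{(s)}_t=\sum_hh^sR^h_t$ for $s\ge2$. The sum $\sum_bM^{b,2}_t$ equals $S^{(2)}_t+\bar st$. Since $d[R^h,R^h]_t=4R^h_t\,dt$,
\[
\frac{d}{dt}[Q,S^{(s)}]_t=4S^{(s+1)}_t .
\]
By induction, $S^{(s)}$ is common for all $s\ge3$. These processes give the moments of the finite, compactly supported measure $\sum_hh^4R^h_t\delta_h$, which is therefore common. Almost surely $R^h_1>0$ for all $h$. Hence the set $\Sigma$, the processes $R^h$ and the dimensions $d_h=\E R^h_1$ are common. In particular,
\begin{equation}\label{eq:HS}
\norm{H}_2=\norm{H'}_2 .
\end{equation}

\textbf{Step 2: Homogeneous parts.}
Fix a finite set $J\subset\Sigma$. Suppose that $F$ is common and is, in each construction, a polynomial in $(g^h_t)_{h\in J}$ whose coefficients are continuous semimartingales independent of these Brownian motions. For $h\in J$, It\^o's formula gives
\[
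\frac12\frac d{dt}[R^h,F]_t=\ip{g^h_t}{\nabla_hF_t},
\]
where $\nabla_h$ is the gradient in $\cE_h$. By Euler's identity, this operation multiplies the part of degree $j$ in $g^h$ by $j$. It may be iterated, and a Lagrange interpolation polynomial in it extracts the part of any chosen degree. Doing so for each $h\in J$ shows that every multihomogeneous part of $F$ is common.

For a multi-index $\alpha$ supported on $J$, set
\[
f^{b,\alpha}_t=\mathbf 1_{\{a=b\}}\prod_{h\in J}(g^h_t)^{\alpha_h},\qquad I^{b,\alpha}_t=\int f^{b,\alpha}_t .
\]
Take $k=|\alpha|$. A term of $M^{b,k}$ that contains the noise $Z$ or the tail $\tilde g$ has total degree less than $k$ in $(g^h)_{h\in J}$. The part of multidegree $\alpha$ is therefore $\binom k\alpha\prod_hh^{\alpha_h}\,I^{b,\alpha}$. Hence all $I^{b,\alpha}$ are common.

\textbf{Step 3: Matrix elements.}
Let $e_h$ be the unit multi-index at $h$. We have $\nabla_hI^{b,\alpha}=\alpha_h\Pi_hf^{b,\alpha-e_h}$. Consequently,
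\[
\frac d{dt}\bigl[I^{b,\alpha+e_h},I^{b',\beta+e_h}\bigr]_t
=\sum_{j\in J}(\alpha+e_h)_j(\beta+e_h)_j\,\ip{f_t^{b,\alpha+e_h-e_j}}{\Pi_jf_t^{b',\beta+e_h-e_j}},
\]
where terms with zero coefficient are omitted. The term indexed by $j$ has multidegree $\alpha+\beta+2e_h-2e_j$, and these multidegrees are distinct. Step 2 isolates the term $j=h$. Since $J$ was arbitrary, $\ip{f^{b,\alpha}_t}{\Pi_hf^{b',\beta}_t}$ is common for all $h$ and all finitely supported $\alpha,\beta$. Multiplying by $h$ and summing shows that $\ip{f^{b,\alpha}_t}{Hf^{b',\beta}_t}$ is common.

\textbf{Step 4: The kernel.}
Form $\Xi$ and $\Xi'$ from the Brownian motions at time $1$. Fix an outcome for which the countably many identities above hold and separation holds for $\Xi$. Both maps take values in one countable product of compact sets. By Stone--Weierstrass, the equality of all $I^{b,\alpha}_1$ implies that $\Xi$ and $\Xi'$ have the same distribution $\rho$.

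Write the orthogonal projection of $H$ onto functions of $(\Xi(x),\Xi(y))$ as $\widehat H(\Xi(x),\Xi(y))$, with $\widehat H\in L^2(\rho\otimes\rho)$. Define $\widehat H'$ in the same way. Step 3 and the density of polynomials give $\widehat H'=\widehat H$. By separation and the spectral expansion, $H$ equals its projection. By \eqref{eq:HS}, the projection of $H'$ then has the full norm of $H'$, so $H'$ also equals its projection. Thus $H$ and $H'$ are pullbacks of $\widehat H$.

Let $\varsigma=\operatorname{sign}\phi$. The function $|\phi|=\sqrt{a/\lambda}$ is a function of $\Xi$ and is bounded away from zero. So
\[
\varsigma(x)\varsigma(y)C(x,y)=\frac{H(x,y)}{|\phi(x)||\phi(y)|}
\]
is the pullback of a kernel $\widehat C$ that is the same for both modes. Pullback is an isometry on $L^2(\rho)$, so it respects functions of an operator that vanish at zero. By \eqref{eq:ck}, $\varsigma(x)\varsigma(y)W_0(x,y)$ is the pullback of the kernel of $\lambda\widehat C(\lambda+\widehat C)^{-1}$. Finally, $W\ge0$ gives
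\[
W(x,y)=\bigl|\,\lambda|\phi(x)||\phi(y)|+\varsigma(x)\varsigma(y)W_0(x,y)\,\bigr| .
\]
The same formulas hold for $W'$. Hence $W$ and $W'$ are pullbacks of one kernel under $\Xi$ and $\Xi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a record, compute the laws in Lemma~\ref{lem:read}, and return the class of a graphon that has a mode satisfying Assumption~\ref{ass} with these laws. Lemma~\ref{lem:identify} shows that this class is unique.

For the second assertion, with positive probability one sequence is a record for both modes. The first part of Lemma~\ref{lem:read} shows that $a(U_1)$ has the same law in both, so the second mode satisfies Assumption~\ref{ass}(1). The last part then shows that the limit laws agree, and Lemma~\ref{lem:identify} applies.
\end{proof}

\appendix
\section{Spectral Perturbation Lemmas}\label{app:A}

The \emph{variables of vertex} $i$ are $U_i$ and all $V_{ij}$. The following is the standard moment count for generalized U-statistics; compare \citet{jn}.

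\begin{lemma}\label{lem:moment}
Let $F(i_1,\dots,i_m)$ be uniformly bounded. Suppose it depends only on the positions of, and the edge variables among, the distinct vertices $i_1,\dots,i_m$ and possibly one further fixed vertex. Suppose also that it integrates to zero over the variables of any one of $i_1,\dots,i_m$. Then its sum over distinct indices from a set of size $n$ is $\cO(n^{m/2})$.
\end{lemma}

\begin{proof}
Expand the moment of order $2p$. A product has mean zero if some summation vertex occurs in only one factor. Each remaining product involves at most $pm$ summation vertices, so there are $O(n^{pm})$ of them.
\end{proof}

Let $\gamma=\dist(\lambda,\spec(T_W)\setminus\{\lambda\})$, so that $0<\gamma\le|\lambda|$. Call an event \emph{overwhelming} if its complement has probability $O(n^{-K})$ for every $K$.

\begin{lemma}\label{lem:gap}
With overwhelming probability, $|\Lambda_n-n\lambda|\le\gamma n/4$, and every other eigenvalue of $\mathbf A_n$ is at distance at least $3\gamma n/4$ from $n\lambda$.
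\end{lemma}

\begin{proof}
For $s\ge3$, the mean of $\tr(\mathbf A_n/n)^s$ is $\tr T_W^s+O(1/n)$. Changing the variables of one vertex changes this trace by $O(1/n)$. By the bounded-differences inequality, it is within any fixed distance of $\tr T_W^s$ with overwhelming probability.

Let $f$ be continuous on $[-1,1]$ and zero near the origin. Approximate $f(x)/x^4$ uniformly by polynomials and use $\tr(\mathbf A_n/n)^4\le1$. This gives the same concentration of $\tr f(\mathbf A_n/n)$ about $\tr f(T_W)$. A bump with value $1$ at $\lambda$, supported within $\gamma/4$ of it, shows that this neighbourhood contains an eigenvalue of $\mathbf A_n/n$. A bump equal to $1$ within $3\gamma/4$ of $\lambda$, supported within $7\gamma/8$, shows that there is at most one eigenvalue within $3\gamma/4$. For $\lambda>0$, a function that rises from $0$ to $1$ between $\lambda+\gamma/4$ and $\lambda+3\gamma/4$ counts the larger eigenvalues and identifies the rank. The case $\lambda<0$ is symmetric.
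\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\textbf{A corrected trial vector.}
Let $\mathbf f=(\phi_i)_{i\le n}$ and $s_n=\norm{\mathbf f}^2=n+\cO(\sqrt n)$. For $i\ne j$ put
\[
B_{ij}=W_0(U_i,U_j)+E_{ij},\qquad D_{ij}=C(U_i,U_j)+E_{ij},\qquad G_{ij}=G(U_i,U_j),
\]
and set $B_{ii}=-\lambda\phi_i^2$ and $D_{ii}=0$. Then $\mathbf A_n=\lambda\mathbf f\mathbf f\T+B$. By \eqref{eq:G}, $D_{ij}-B_{ij}=G_{ij}/\lambda$ for $i\ne j$. Define
\[
\mathbf q=\frac{D\mathbf f}{n\lambda},\qquad \mathbf w=\mathbf f+\mathbf q,\qquad
\tau=\lambda\mathbf f\T\mathbf w=\lambda s_n+\frac1n\sum_{i\ne j}X_{ij}.
\]
The operators $T_0$, $C$ and $G$ annihilate $\phi$. Lemma~\ref{lem:moment} therefore gives $q_i=\cO(n^{-1/2})$ and $\mathbf f\T\mathbf q=\cO(1)$. Hence $\norm{\mathbf w}^2=s_n+\cO(1)$ and $\tau=\lambda s_n+\cO(1)$.

For distinct $i,j,l$, let $F_{ijl}=(B_{ij}D_{jl}-G_{il})\phi_l$. It integrates to zero over vertex $j$ by \eqref{eq:G}, and over vertex $l$ because $C\phi=G\phi=0$. The product $\phi_iF_{ijl}$ also integrates to zero over vertex $i$. Thus
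\begin{equation}\label{eq:F}
\sum_{j,l}F_{ijl}=\cO(n),\qquad \sum_{i,j,l}\phi_iF_{ijl}=\cO(n^{3/2}).
\end{equation}
Set $\mathbf r=B\mathbf w-n\lambda\mathbf q=(B-D)\mathbf f+B\mathbf q$. Separating repeated indices gives the exact identity
\[
r_i=-\lambda\phi_i^3+\frac{\phi_i}{n\lambda}\sum_{j\ne i}B_{ij}D_{ij}+\frac1{n\lambda}\sum_{j,l}F_{ijl}
-\lambda\phi_i^2q_i-\frac2{n\lambda}\sum_{l\ne i}G_{il}\phi_l .
\]
The last two terms are $\cO(n^{-1/2})$, and $r_i=\cO(1)$. Given the positions, $B_{ij}D_{ij}$ has mean $[W_0C+W(1-W)](U_i,U_j)$. Multiply the identity by $\phi_i$ and sum. Bounded differences for the first two terms and \eqref{eq:F} for the third give $\mathbf f\T\mathbf r=n\kappa+\cO(\sqrt n)$. Since $(\mathbf A_n-\tau)\mathbf w=\mathbf r+(n\lambda-\tau)\mathbf q$ and $n\lambda-\tau=\cO(\sqrt n)$, we obtain
\begin{equation}\label{eq:res}
\norm{(\mathbf A_n-\tau)\mathbf w}=\cO(\sqrt n),\qquad \mathbf w\T(\mathbf A_n-\tau)\mathbf w=n\kappa+\cO(\sqrt n).
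\end{equation}

\textbf{The level.}
Work on the overwhelming event where Lemma~\ref{lem:gap} holds at $n$ and $n+1$, $|\tau-n\lambda|\le\gamma n/4$, and $s_n,\norm{\mathbf w}^2\ge n/2$. Its complement can be ignored because the remainders in the theorem are deterministically $O(n)$. Expand $\mathbf u=\mathbf w/\norm{\mathbf w}$ in an eigenbasis of $\mathbf A_n$. By \eqref{eq:res} and the gap, a unit eigenvector $\mathbf v$ for $\Lambda_n$ satisfies
\begin{equation}\label{eq:align}
\norm{\mathbf v-\mathbf u}=\cO(n^{-1}).
\end{equation}
Therefore $\mathbf u\T\mathbf A_n\mathbf u-\Lambda_n=(\mathbf u-\mathbf v)\T(\mathbf A_n-\Lambda_n)(\mathbf u-\mathbf v)=\cO(n^{-1})$. The second part of \eqref{eq:res} now gives $\Lambda_n=\tau+\kappa+\cO(n^{-1/2})$, which is \eqref{eq:level}.

\textbf{The increment.}
Let $\mathbf b=(A_{n+1,i})_{i\le n}$ and $\zeta=\sum_{l\le n}D_{n+1,l}\phi_l=\cO(\sqrt n)$. The first bound in \eqref{eq:F}, with $i=n+1$, gives
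\[
\mathbf b\T\mathbf w=\phi_{n+1}\tau+\sum_{l\le n}\Bigl(B_{n+1,l}+\frac{G_{n+1,l}}\lambda\Bigr)\phi_l+\cO(1)
=\lambda s_n\phi_{n+1}+\zeta+\cO(1).
\]
By \eqref{eq:align} and $\norm{\mathbf b}\le\sqrt n$, the same expansion holds for $\norm{\mathbf w}\,\mathbf b\T\mathbf v$. Also $\Lambda_n\norm{\mathbf w}^2=\lambda s_n^2+\cO(n)$. Hence
\begin{equation}\label{eq:ratio}
\frac{(\mathbf b\T\mathbf v)^2}{\Lambda_n}=\lambda\phi_{n+1}^2+\frac{2\phi_{n+1}\zeta}{n}+\cO(n^{-1}).
\end{equation}
Let $(\mu_k,\mathbf v_k)$ be the other eigenpairs of $\mathbf A_n$. For large $n$, each $\mu_k$ is at distance at least $\gamma n/3$ from $\Lambda_{n+1}$. Expand the bordered determinant in $\det(\Lambda_{n+1}-\mathbf A_{n+1})=0$ and divide by $\prod_k(\Lambda_{n+1}-\mu_k)$. This gives
\[
(\Lambda_{n+1}-\Lambda_n)\Bigl(\Lambda_{n+1}-\sum_k\frac{(\mathbf b\T\mathbf v_k)^2}{\Lambda_{n+1}-\mu_k}\Bigr)=(\mathbf b\T\mathbf v)^2 .
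\]
The sum has absolute value at most $3/\gamma$, and the right side is at most $n$. So the increment is $O(1)$, and the bracket equals $\Lambda_n+O(1)$. The increment thus differs from \eqref{eq:ratio} by $O(1/n)$. As $\phi_{n+1}\zeta=\sum_{i\le n}X_{n+1,i}$, this proves \eqref{eq:incr}.
\end{proof}

\section{U-Statistics and the Scaling Limit}

\begin{lemma}\label{lem:limit}
Under Assumption~\ref{ass}(1), any finite family of the statistics \eqref{eq:tilde} converges jointly in law to the corresponding family in \eqref{eq:limit}.
\end{lemma}

\begin{proof}
Put $g_{n,t}(x)=n^{-1/2}\sum_{\sqrt n<i\le nt}H(x,U_i)$, which is $\cO(1)$ uniformly in $x$. Given $U_1,\dots,U_{nt}$, the pairs $(U_l,\Gamma_l)$ in the window are independent and identically distributed. So $\tilde M^{b,k}_n(t)$ differs from its conditional mean by $O(n^{-1/4})$ in $L^2$. Condition also on $U_l=x$. Then $\Gamma_l-g_{n,t}(x)$ is a sum of independent centered terms of size $O(n^{-1/2})$. Its variance is $tv(x)+\cO(n^{-1/2})$, and each higher cumulant is $O(n^{-1/2})$. It follows that
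\begin{equation}\label{eq:Mred}
\tilde M^{b,k}_n(t)=\int_{\{a=b\}}\E_Z\bigl(g_{n,t}(x)+\sqrt{tv(x)}Z\bigr)^k\,dx+o_p(1).
\end{equation}

Given all positions, the edge-noise part of $\tilde Q_n(t)$ is a sum of independent centered terms of size $O(1/n)$. It has independent increments in $t$, and its conditional variance tends in probability to $2\bar st^2$. Its conditional joint characteristic functions therefore converge in probability to those of $N$. Thus it converges to $N$ and is asymptotically independent of any convergent family of functions of the positions. It remains to treat \eqref{eq:Mred} together with $n^{-1}\sum_{i\ne j}H(U_i,U_j)$.

Replace $H$ by $H_J=\sum_{h\in J}h\Pi_h$, with $J$ finite. For an orthonormal eigenbasis $(\psi)$ of its range, both statistics become polynomials in the sums $n^{-1/2}\sum_i\psi(U_i)$ and $n^{-1}\sum_i\psi(U_i)^2$. Each $\psi$ is bounded and centered. The central limit theorem and the law of large numbers give joint convergence to \eqref{eq:limit} with $\Sigma$ replaced by $J$.

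The truncation error in the quadratic statistic has variance at most $2t^2\norm{H-H_J}_2^2$. The truncated field $g^J_{n,t}$ satisfies $\E\norm{g_{n,t}-g_{n,t}^J}_2^2\le t\norm{H-H_J}_2^2$. For fixed $J$ and even $p$, the moment $\E\int|g^J_{n,t}|^p$ converges to its Gaussian value, which is bounded independently of $J$. By Cauchy--Schwarz, the truncation error in \eqref{eq:Mred} thus has limiting $L^1$ norm $O(\norm{H-H_J}_2)$. The same bounds hold for the limit processes. Letting $n\to\infty$ and then $J\uparrow\Sigma$ completes the proof.
\end{proof}

\section{Couplings}

We use two published results.
\begin{enumerate}
\item[(B)] Let $Y$ be a sum of independent centered variables $Y^{(i)}$, with $\Var Y=\sigma^2>0$. For $p\ge1$, the Wasserstein distance of order $p$ between $Y/\sigma$ and $N(0,1)$ is at most $c_p(\sigma^{-p-2}\sum_i\E|Y^{(i)}|^{p+2})^{1/p}$ \citep{bobkov}. So if $|Y^{(i)}|\le K$, the distance between $Y$ and $N(0,\sigma^2)$ is at most $c_pK$.
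\item[(Z)] Centered i.i.d.\ vectors in $\mathbb R^d$, with a moment generating function finite near zero, can be coupled with i.i.d.\ centered Gaussian vectors of the same covariance so that the partial sums differ by $O(\log n)$ almost surely \citep{zaitsev}.
\end{enumerate}

\subsection{Gaussian replacement of the edge noise}

Put $Y_j=\sum_{i<j}\phi_i\phi_jE_{ij}$, and let $\sigma_j^2$ be its variance given the positions. Attach an extra independent uniform variable to each vertex. Let $\cF_n$ be generated by the positions and extra variables of the first $n$ vertices and the edge variables among them.

Use the extra variable of vertex $j$ to form the quantile coupling of $Y_j$ with a standard normal variable $Z_j$, conditionally on $(\cF_{j-1},U_j)$. Then $Z_j$ is $\cF_j$-measurable and independent of $(\cF_{j-1},U_j)$. The quantile coupling is optimal for every $p$, so (B) gives
\begin{equation}\label{eq:gauss}
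Y_j=\sigma_jZ_j+\cO(1).
\end{equation}

\subsection{Coarser records}

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
(1) Lemma~\ref{lem:read} recovers $\lambda$ and the law of $Q_1$. For a degenerate mode, the nonzero eigenvalues of $H$ are the nonzero $c_k$. The cumulant of $Q_1$ of order $s\ge3$ is $2^{s-1}(s-1)!\sum_kc_k^s$. These cumulants determine the measure $\sum_kc_k^4\delta_{c_k}$, and hence the spectrum by \eqref{eq:ck}. The variance $2\sum_kc_k^2+2\bar s$ then determines $\bar s$. Finally, $\iint W=\bar s+\lambda^2+\sum_k\lambda_k^2$.

(2) By the last identity and \eqref{eq:kappa}, the two modes share $\lambda$, $(c_k)$, $\bar s$ and $\kappa$. Let $(\psi_k)$ be the finitely many orthonormal eigenfunctions of $H$ with $c_k\neq0$, and put $S_{n,k}=\sum_{j\le n}\psi_k(U_j)$. By \eqref{eq:level},
\begin{equation}\label{eq:finite}
\Lambda_n=n\lambda+\kappa+\frac1n\sum_kc_k(S_{n,k}^2-n)+\frac2n\sum_{j\le n}Y_j+\cO(n^{-1/2}).
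\end{equation}
Given $U_j$, the variable $\sigma_j^2$ is a sum of independent terms in $[0,1/4]$ with total mean $(j-1)v(U_j)$. Its conditional variance is at most a quarter of that mean. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ for $y>0$, we get $\E(\sigma_j-\sqrt{(j-1)v(U_j)})^2\le1/4$. With \eqref{eq:gauss}, the martingale differences $Y_j-\sqrt{jv(U_j)}\,Z_j$ therefore have bounded second moments. Their partial sums are almost surely $o(n^{1/2+\varepsilon})$, by martingale convergence and Kronecker's lemma.

The vectors $((\psi_k(U_j))_k,\sqrt{v(U_j)}Z_j)$ are i.i.d., centered and sub-Gaussian. Their covariance is diagonal, with entries $1,\dots,1,\bar s$. Let $((\eta_{j,k})_k,\eta_{j,0})$ be the Gaussian vectors supplied by (Z). Summation by parts gives
\[
\sum_{j\le n}\sqrt j\,\bigl(\sqrt{v(U_j)}Z_j-\eta_{j,0}\bigr)=O(\sqrt n\log n).
\]
Replacing $S_{n,k}$ by its Gaussian counterpart changes its square by $o(n^{1/2+\varepsilon})$. Thus \eqref{eq:finite} becomes, almost surely,
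\[
\Lambda_n=n\lambda+\kappa+\frac1n\sum_kc_k\Bigl[\Bigl(\sum_{j\le n}\eta_{j,k}\Bigr)^2-n\Bigr]+\frac2n\sum_{j\le n}\sqrt j\,\eta_{j,0}+o(n^{-1/2+\varepsilon}).
\]
The Gaussian sequence has the same law for both modes. Gluing the two couplings along it proves the claim.
\end{proof}

\subsection{Degree correction}

We feed each error in \eqref{eq:incr} into the next step, so that errors do not accumulate. We then compare the resulting steps with an i.i.d.\ sequence by Hellinger affinities, following \citet{kakutani}.

\begin{proof}[Proof of Theorem~\ref{thm:deaf}]
Write $U_i=(\theta_i,x_i)$ and $a_i=\mu\theta_i^2$. The density $p$ of $a_i$ is $C^2$ and supported on a compact interval $I$, with $\int_Ip^{-c}<\infty$. We may assume $c\le1/2$. Choose a compact interval $I'\subset\{\mu\theta^2:0<\theta<1\}$ containing $I$ in its interior. Norms of functions below are $C^2(I')$ norms.

\textbf{Step 1: A centered smooth perturbation.}
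If $H_P$ is the kernel $H$ of the mode $(P,\mu)$, then $H(U_i,U_j)=\theta_i^2\theta_j^2H_P(x_i,x_j)/m$. Also $\sigma_{n+1}^2=\theta_{n+1}^3(\alpha_n-\beta_n\theta_{n+1})$, where
\[
\alpha_n=m^{-2}\sum_{i\le n}\theta_i^3P(x_{n+1},x_i),\qquad \beta_n=m^{-2}\sum_{i\le n}\theta_i^4P(x_{n+1},x_i)^2 .
\]
Define a random function on $I'$ by
\[
\eta_n(\mu\theta^2)=\frac{2\theta^2}{nm}\sum_{i\le n}\theta_i^2H_P(x_{n+1},x_i)+\frac{2Z_{n+1}}n\sqrt{\theta^3(\alpha_n-\beta_n\theta)} .
\]
Given $\cF_n$, it has mean zero and is independent of $a_{n+1}$. We have $0\le\beta_n\le\alpha_n=O(n)$, and $\theta$ stays away from $0$ and $1$. Together with Lemma~\ref{lem:moment}, this gives $\norm{\eta_n}=\cO(n^{-1/2})$.

Fix $\omega$ with $1/(2+2c)<\omega<1/2$. Put $\epsilon_n=n^{-\omega}$ and $\bar\eta_n=\eta_n\mathbf 1\{\norm{\eta_n}\le\epsilon_n\}$. Then $\norm{\eta_n-\bar\eta_n}=\cO(n^{-K})$ for every $K$. By \eqref{eq:incr} and \eqref{eq:gauss},
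\[
r_{n+1}:=\Lambda_{n+1}-\Lambda_n-a_{n+1}-\bar\eta_n(a_{n+1})=\cO(n^{-1}),
\]
and $r_{n+1}$ is $\cF_{n+1}$-measurable. Hence the events
\[
\mathcal G_n=\bigl\{|r_n|\le\epsilon_n^2,\ \norm{\E[\bar\eta_n\mid\cF_n]}\le\epsilon_n^2\bigr\}\in\cF_n
\]
satisfy $\sum_n\Prob(\mathcal G_n^c)<\infty$.

\textbf{Step 2: Feeding back the errors.}
Fix a large $n_0$. Since the harmonic series diverges, there are $\cF_{n_0}$-measurable numbers $k_n$, $n\ge n_0$, only finitely many of them nonzero, such that
\[
|k_n|\le1/n,\qquad \sum_{n\ge n_0}k_n=\Lambda_{n_0}-r_{n_0}-\sum_{j\le n_0}a_j .
\]
Set $\tilde\xi_j=a_j$ for $j\le n_0$. For $n\ge n_0$, set
\[
\tilde\xi_{n+1}=a_{n+1}+\zeta_n(a_{n+1}),\qquad \zeta_n=\mathbf 1_{\mathcal G_n}\,(\bar\eta_n+r_n+k_n).
\]
On $\mathcal G_n$ we have $\tilde\xi_{n+1}=(\Lambda_{n+1}-r_{n+1})-(\Lambda_n-r_n)+k_n$. On $\bigcap_{n\ge n_0}\mathcal G_n$ the sum telescopes, so almost surely on that event, for all large $n$,
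\begin{equation}\label{eq:telescope}
\tilde\xi_1+\dots+\tilde\xi_n=\Lambda_n-r_n=\Lambda_n+o(n^{-1+\varepsilon}).
\end{equation}

\textbf{Step 3: Comparison with independent steps.}
We have $\norm{\zeta_n}\le3\epsilon_n$ and $\norm{\E[\zeta_n\mid\cF_n]}\le3\epsilon_n^2$. For large $n_0$, the map $x\mapsto x+\zeta_n(x)$ is increasing. Given $\cF_n$ and $\zeta_n$, the density of $\tilde\xi_{n+1}$ at $y=x+\zeta_n(x)$ is
\[
\frac{p(x)}{1+\zeta_n'(x)}=p(y)-(p\zeta_n)'(y)+O(\epsilon_n^2),
\]
and it vanishes outside the $3\epsilon_n$-neighbourhood of $I$. Averaging over $\zeta_n$ makes the linear term $O(\epsilon_n^2)$. So the density $q_n$ of $\tilde\xi_{n+1}$ given $\cF_n$ satisfies $\sup|q_n-p|=O(\epsilon_n^2)$, with a deterministic constant. On $I$,
\[
(\sqrt{q_n}-\sqrt p)^2\le\min\bigl\{|q_n-p|,\ |q_n-p|^2/p\bigr\}\le|q_n-p|^{1+c}p^{-c}.
\]
The complement of $I$ contributes $O(\epsilon_n^3)$ to the integral of the left side. Therefore $\int\sqrt{q_np}\ge1-h_n$ for deterministic numbers $h_n=O(\epsilon_n^{2+2c})$, and $\sum_nh_n<\infty$.

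By concavity of the square root, the same bound holds for the density of $\tilde\xi_{n+1}$ given $\tilde\xi_1,\dots,\tilde\xi_n$. Integrate the coordinates one at a time, starting from the last. This shows that every initial segment of $\tilde\xi$ has Hellinger affinity at least $\prod_{n\ge n_0}(1-h_n)$ with the product law. The total variation distance between the law of $\tilde\xi$ and that of an i.i.d.\ sequence $\xi$ with density $p$ is thus at most $(2\sum_{n\ge n_0}h_n)^{1/2}$. Choose $n_0$ so that this bound plus $\sum_{n\ge n_0}\Prob(\mathcal G_n^c)$ is less than $\delta$. A maximal coupling of $\tilde\xi$ and $\xi$, combined with \eqref{eq:telescope}, proves the theorem.
\end{proof}

\end{document}
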